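# An Elementary Proof that Excess Risk Controls Epistemic Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mutual information between the parameter and the label is a standard measure of epistemic uncertainty in variational inference. Futami (2025) bounded it by $2\sqrt{\sigma^2D}$, where $\sigma^2$ is a sub-Gaussian constant of the log loss and $D$ is the excess risk plus the misspecification error. In this paper, we derive this bound from the Cauchy–Schwarz inequality and $\log u\le u-1$, without a transportation inequality or exponential moments. The proof keeps the constant $2$ and allows any posterior and any data distribution. It needs only a variance bound, and it improves $D$ to $1-e^{-D}$. The original statement does not specify the label distribution under which the loss is sub-Gaussian. We identify one that suffices and show that the inequality is false for several other natural choices.

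## 1 INTRODUCTION

A measure of epistemic uncertainty (EU) should be small once a learner predicts well. For an exact posterior and a correct model, this can be studied through Bayesian decision theory (Xu & Raginsky, 2022). In variational inference (VI), however, the posterior need not obey Bayes' formula, and the model may be wrong.

Futami (2025) addressed this setting by expressing two common EU metrics as a Bayesian excess risk (BER) and comparing BER with the usual excess risk. For the squared loss, the comparison is a bias–variance identity. The main inequality, Theorem 3 of that paper, concerns the log loss and does not assume a correct model. Its proof decomposes the excess risk, changes measure by the transportation lemma, and cancels two risks by Jensen's inequality. The change of measure requires control of the moment generating function of a log-likelihood *ratio*, whereas the theorem makes its assumption on the log *loss*.

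Our first contribution is a proof that works with the loss itself and removes the transportation lemma (Theorem 2). We compare each model distribution with the predictive distribution through their arithmetic and harmonic means. One application of Cauchy–Schwarz bounds BER in terms of the gap between these means. One pointwise inequality then bounds the gap by the risk (Lemma 1).

Our second contribution is to make the assumption precise. Our proof covers a loss that is sub-Gaussian under mixtures of the model distributions, including the bounded losses given as examples in the original paper. We also cover the condition on the ratio that the original proof uses (Proposition 1). If sub-Gaussianity is assumed only under the data distribution, the individual model distributions and the predictive distribution, the stated inequality is false (Section 5).

## 2 PRELIMINARIES

We condition throughout on a test input $x$ and training data $\mathbf z^N$, and omit them from the notation. Logarithms are natural.

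### 2.1 Posterior Distributions and Excess Risk

Let $\nu$ be the true conditional distribution of the label $Y$. Let $p_\theta(y)=p(y|x,\theta)$ be a jointly measurable family of densities with respect to a $\sigma$-finite measure, and write $\int$ for integration against that measure. The posterior $q$ is an arbitrary distribution of $\theta$. The predictive density and the log loss are

$$\bar p:=\mathbb E_q p_\theta,\qquad \ell_\theta:=-\log p_\theta .$$

Let $\theta^*$ minimize the population risk, and assume that its risk is finite. The **excess risk (ER)** and the **prediction excess risk (PER)** are

$$\mathrm{ER}^{\log}:=\mathbb E_q\mathbb E_\nu\log\frac{p_{\theta^*}}{p_\theta},\qquad \mathrm{PER}^{\log}:=\mathbb E_\nu\log\frac{p_{\theta^*}}{\bar p}.$$

Splitting $\log(\nu/p_\theta)=\log(\nu/p_{\theta^*})+\log(p_{\theta^*}/p_\theta)$ gives

$$D:=\mathbb E_q\mathrm{KL}(\nu|p_\theta)=\mathrm{KL}(\nu|p_{\theta^*})+\mathrm{ER}^{\log}.\tag{1}$$

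For the squared loss, assume finite second moments and put $m_\theta:=\mathbb E_{p_\theta}Y$ and $\bar m:=\mathbb E_qm_\theta$. The test risk is $R_q^{(2)}:=\mathbb E_q\mathbb E_\nu|Y-m_\theta|^2$. Subtracting $\mathbb E_\nu|Y-m_{\theta^*}|^2$ from $R_q^{(2)}$ defines $\mathrm{ER}^{(2)}$, and subtracting it from $\mathbb E_\nu|Y-\bar m|^2$ defines $\mathrm{PER}^{(2)}$.

### 2.2 Epistemic Uncertainty Metrics

Draw $\theta\sim q$ and then $Y\sim p_\theta$. The **Bayesian excess risk** is the expected loss of the averaged prediction, $\bar p$ or $\bar m$, minus that of the best rule that knows $\theta$. For the log loss, that rule is $p_\theta$, because KL divergence is nonnegative. For the squared loss, it is $m_\theta$, because

$$\mathbb E|U-a|^2=\mathbb E|U-\mathbb EU|^2+|\mathbb EU-a|^2\tag{2}$$

for any square-integrable $U$ and constant $a$. Consequently, as observed in Theorem 1 of Futami (2025),

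$$\mathrm{BER}^{\log}=H[\bar p]-\mathbb E_qH[p_\theta]=\mathbb E_q\mathrm{KL}(p_\theta|\bar p),\qquad \mathrm{BER}^{(2)}=\mathbb E_q|m_\theta-\bar m|^2.\tag{3}$$

These are the mutual information and the posterior variance. Here $H$ denotes entropy, and the integrals defining the two entropy terms are assumed to converge absolutely.

## 3 BOUNDING EPISTEMIC UNCERTAINTY BY EXCESS RISK

We introduce our only auxiliary quantity in Section 3.1 and state the bounds in Section 3.2. The complete proof of the main theorem is Appendix A. The remaining statements are proved in Appendix B.

### 3.1 The Gap between Two Means

**Definition 1.** *Let $r_\theta:=(p_\theta+\bar p)/2$ and $h_\theta:=p_\theta\bar p/r_\theta$ be the arithmetic and harmonic means of $p_\theta$ and $\bar p$, with $0/0:=0$. Their average gap is*

$$\Delta:=\mathbb E_q\int(r_\theta-h_\theta)=\mathbb E_q\int\frac{(p_\theta-\bar p)^2}{4r_\theta}=1-\mathbb E_q\int h_\theta.\tag{4}$$

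Up to normalization, $\Delta$ is the average triangular discrimination between $p_\theta$ and $\bar p$. Although it does not involve $\nu$, it is small whenever the model distributions are close to $\nu$ on average.

**Lemma 1.** *For any $q$ and any $\nu$, we have $\Delta\le1-e^{-D}$.*

### 3.2 Bounds on the EU Metrics

#### 3.2.1 The Squared Loss

For completeness, we first record Theorem 2 of Futami (2025). It follows directly from Eq. (2), and we claim no novelty for it.

**Theorem 1.** *If $\mathbb E_\nu Y=m_{\theta^*}$, then $\mathrm{PER}^{(2)}+\mathrm{BER}^{(2)}=\mathrm{ER}^{(2)}\le R_q^{(2)}$.*

#### 3.2.2 The Log Loss

Let $\sigma>0$. A function $f$ is *$\sigma^2$ sub-Gaussian under $P$* if it is $P$-integrable and $\log\mathbb E_Pe^{t(f-\mathbb E_Pf)}\le t^2\sigma^2/2$ for all real $t$. This implies $\mathrm{Var}_P[f]\le\sigma^2$. Futami (2025) imposes sub-Gaussianity of $\ell_\theta$ as a property of the model, without naming $P$. We state it as follows.

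**Assumption 1.** *Every $\ell_\theta$ is $\sigma^2$ sub-Gaussian under every mixture of the model distributions.*

For example, if all class probabilities are at least $e^{-B}$, then $0\le\ell_\theta\le B$, and Hoeffding's lemma gives Assumption 1 with $\sigma=B/2$. Since $r_\theta$ is a mixture of model distributions, Assumption 1 implies

$$\mathbb E_q\mathrm{Var}_{r_\theta}[\ell_\theta]\le\sigma^2.\tag{5}$$

Our main theorem uses only this consequence.

**Theorem 2.** *Suppose that Assumption 1, or merely Eq. (5), holds. Then, for any data distribution $\nu$,*

$$\mathrm{BER}^{\log}\le2\sqrt{\sigma^2(1-e^{-D})}.\tag{6}$$

*In particular,*

$$\mathrm{BER}^{\log}\le2\sqrt{\sigma^2\,\mathbb E_q\mathrm{KL}(\nu|p_\theta)}=2\sqrt{\sigma^2\big(\mathrm{KL}(\nu|p_{\theta^*})+\mathrm{ER}^{\log}\big)}.\tag{7}$$

Eq. (7) is the conclusion of Theorem 3 in Futami (2025). The proof shows $\mathrm{BER}^{\log}\le2\sigma\sqrt\Delta$ by Cauchy–Schwarz and then applies Lemma 1.

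**Remark 1.** *The log loss of a Gaussian likelihood with fixed variance is quadratic in $y$, so it is not sub-Gaussian even under $p_\theta$. Eq. (5) nevertheless holds with a finite $\sigma$ whenever $\mathbb E_q|m_\theta|^4<\infty$.*

For a well-specified model, we recover Corollary 1 of Futami (2025), and PER can be replaced by the larger quantity ER.

**Corollary 1.** *If Assumption 1 holds and $\nu=p_{\theta^*}$, then*

$$\mathrm{PER}^{\log}+\mathrm{BER}^{\log}\le\mathrm{ER}^{\log}+\mathrm{BER}^{\log}\le2\sqrt{\sigma^2\mathrm{ER}^{\log}}.$$

If $\sigma$ does not depend on $(x,\mathbf z^N)$, concavity of the square root lets us average this bound and Eq. (7) over $(x,\mathbf z^N)$. For a well-specified model, any PAC-Bayesian rate for the excess risk therefore yields a rate for the mutual information.

Finally, the original proof of Eq. (7) uses a condition on the likelihood ratio in place of the stated condition on the loss. The pointwise argument behind Lemma 1 also handles this reading.

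**Proposition 1.** *Eq. (7) also holds if $\log(\bar p/p_\theta)$ is $2\sigma^2$ sub-Gaussian under $p_\theta$ for $q$-almost every $\theta$.*

## 4 DISCUSSION WITH EXISTING WORK

The closest work is Futami (2025), to which Eq. (7) is due. Its predecessor (Futami et al., 2022) introduced BER and treated well-specified models under an explicit condition on $\log(p_{\theta^*}/p_\theta)$. Both use change-of-measure inequalities, following the approach of Xu & Raginsky (2022). We are not aware of another proof of Eq. (7).

The proof in Futami (2025) rests on the transportation lemma, which combines a variational formula for KL divergence with optimization of a cumulant bound. It also needs the condition of Proposition 1, which does not follow from the assumption on the loss (Section 5.3). Our proof of Theorem 2 has no cumulant bound, no parameter to optimize and no detour through PER. Proposition 1, by contrast, is essentially the original argument written out directly.

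Our tools have well-known antecedents. The Cauchy–Schwarz step is an inequality of Hammersley–Chapman–Robbins type, which Nishiyama & Sason (2020) apply along mixtures. Combining Cauchy–Schwarz with triangular discrimination is central to Foster & Krishnamurthy (2021) and to the variance-dependent bounds of Wang et al. (2024). The quantity to which we apply it is the sum of the mutual information and the lautum information (Palomar & Verdú, 2008). This sum has itself been used as an EU metric (Malinin & Gales, 2021; Schweighofer et al., 2023). See Alamri et al. (2026) for a comparison of such metrics.

Lemma 1 resembles the inequality of Bretagnolle & Huber (1979), both in its form and in splitting a likelihood ratio into two factors. Sason & Verdú (2016) compare triangular discrimination with KL divergence for the same pair of distributions, and Eq. (10) below appears there. In Lemma 1, the divergence is measured from an arbitrary third distribution. Averaging over $q$ eliminates the term that involves $\bar p$, so no triangle inequality is needed and the constant $2$ is preserved.

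## 5 EXAMPLES

Here we examine the assumption and the constant. None of these examples is needed for the proofs.

### 5.1 Sub-Gaussianity under $p_\theta$ and $\nu$ Is Not Enough

Let $q$ be uniform on $p_1=(\frac12,\frac12,0)$ and $p_2=(\frac12,0,\frac12)$, and let $\nu=(1,0,0)$. Each $\ell_\theta$ is almost surely constant under $p_\theta$ and under $\nu$, so every $\sigma>0$ is admissible for these distributions. However, $\mathrm{BER}^{\log}=\frac12\log2$ and $D=\log2$. Thus Eq. (7) fails for small $\sigma$.

### 5.2 A Stronger Counterexample and Sharpness of Theorem 2

We next show that Eq. (7) can fail even if every $\ell_\theta$ is $\sigma^2$ sub-Gaussian under $\nu$, under $\bar p$ and under every $p_{\theta'}$.

Let $k\to\infty$ through the integers, put $M:=\lfloor k^2/\log k\rfloor$, and let $q$ be uniform on $M$ parameters. There are $k$ shared labels and one private label for each parameter. The distribution $p_\theta$ gives weight $k$ to each shared label, $k^2$ to its own private label and $1$ to every other private label. The normalizing constant is $S:=2k^2+M-1\sim2k^2$. Let $\nu$ be uniform on the shared labels.

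Under $\bar p$, each private label has weight $b:=(k^2+M-1)/M\sim\log k$. Hence

$$D=\log\frac S{k^2}\to\log2,\qquad \mathrm{BER}^{\log}=\frac{k^2}S\log\frac{k^2}b-\frac{M-1}S\log b\sim\log k.$$

Write $\ell_\theta=\log(S/k)-T\log k$, where $T$ equals $1$ on the private label of $\theta$, $0$ on the shared labels and $-1$ elsewhere. Under each of $\nu$, $\bar p$ and $p_{\theta'}$, all but $o(1)$ of the mass of $T$ lies on two adjacent values.

Let $\psi$ be the cumulant generating function of $T-\mathbb ET$ under any of these distributions. For $|t|\ge16$, we have $\psi(t)\le2|t|\le t^2/8$. For $|t|\le16$, exponential tilting multiplies probabilities by at most $e^{32}$, so the tilted variance $\psi''(t)$ is at most $\frac14+o(1)$ uniformly. Since $\psi(0)=\psi'(0)=0$, we may take $\sigma\sim\frac12\log k$. The right-hand side of Eq. (7) is then asymptotic to $\sqrt{\log2}\,\log k$, which is smaller than $\mathrm{BER}^{\log}$ for large $k$. Under this reading, the bound does hold with $2\sqrt2$ in place of $2$ (Appendix B.4).

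Under $r_\theta$, on the other hand, the probabilities of $T=-1,0,1$ tend to $\frac14,\frac12,\frac14$. Thus Eq. (5) holds with $\sigma^2\sim\frac12\log^2k$, and both sides of Eq. (6) are asymptotic to $\log k$. The constant $2$ in Eq. (6) is therefore optimal under Eq. (5).

### 5.3 The Condition on the Loss Does Not Imply the Condition on the Ratio

Let $p_1=(\frac23,\frac13)$ and $p_2=(\frac13,\frac23)$. By Hoeffding's lemma, both losses are $\sigma^2$ sub-Gaussian under every distribution, with $\sigma=\frac12\log2$. As $q(1)\downarrow0$, the variance of $\log(\bar p/p_1)$ under $p_1$ tends to $\frac{32}9\sigma^2>2\sigma^2$. For small positive $q(1)$, the condition used in the original proof fails, while Theorem 2 applies.

## 6 CONCLUSION AND LIMITATION

We proved the excess risk bound on the mutual information from two elementary inequalities, keeping its constant and using only second moments. The label distribution in the assumption has to be specified, and Section 5 shows that several weaker readings admit no proof. Our simplification concerns the main log-loss theorem; we do not claim that our proof of Corollary 1 is shorter than the original one. The training objective of Futami (2025) and its PAC-Bayesian guarantee are outside our scope.

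## References

Alamri, R., Caprio, M., and Brown, G. Subjective risk decomposition: A new view for uncertainty quantification. *arXiv:2607.15196*, 2026.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

Bretagnolle, J. and Huber, C. Estimation des densités: risque minimax. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 47:119–137, 1979.

Foster, D. J. and Krishnamurthy, A. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *arXiv:2107.02237*, 2021.

Futami, F. Epistemic uncertainty and excess risk in variational inference. In *AISTATS*, PMLR 258:568–576, 2025.

Futami, F., Iwata, T., Ueda, N., Sato, I., and Sugiyama, M. Excess risk analysis for epistemic uncertainty with application to variational inference. *arXiv:2206.01606*, 2022.

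Malinin, A. and Gales, M. Uncertainty estimation in autoregressive structured prediction. In *ICLR*, 2021.

Nishiyama, T. and Sason, I. On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. *arXiv:2004.11197*, 2020.

Palomar, D. P. and Verdú, S. Lautum information. *IEEE Transactions on Information Theory*, 54(3):964–975, 2008.

Sason, I. and Verdú, S. $f$-divergence inequalities. *IEEE Transactions on Information Theory*, 62(11):5973–6006, 2016.

Schweighofer, K., Aichberger, L., Ielanskyi, M., and Hochreiter, S. Introducing an improved information-theoretic measure of predictive uncertainty. *arXiv:2311.08309*, 2023.

Wang, K., Oertell, O., Agarwal, A., Kallus, N., and Sun, W. More benefits of being distributional: Second-order bounds for reinforcement learning. *arXiv:2402.07198*, 2024.

Xu, A. and Raginsky, M. Minimum excess risk in Bayesian learning. *IEEE Transactions on Information Theory*, 68(12):7935–7955, 2022.

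# Supplementary Materials

## A Proof of the main theorem

### A.1 Proof of Lemma 1

Put $c:=\mathbb E_q\int h_\theta=1-\Delta$. We must show $c\ge e^{-D}$, so we may assume $D<\infty$. Then $\nu$ has a density, and $p_\theta$, $\bar p$ and $h_\theta$ are positive $q\otimes\nu$-almost surely. In particular, $c>0$. From $p_\theta\bar p=h_\theta r_\theta$ and $\log u\le u-1$,

$$\log\frac{p_\theta}{c\,\nu}=\log\frac{h_\theta}{c\,\nu}+\log\frac{r_\theta}{\bar p}\le\Big(\frac{h_\theta}{c\,\nu}-1\Big)+\Big(\frac{r_\theta}{\bar p}-1\Big).$$

Take $\mathbb E_q\mathbb E_\nu$. The first bracket has mean at most $0$ by the definition of $c$. The second has mean $0$ because $\mathbb E_qr_\theta=\bar p$. Hence $-D-\log c\le0$. $\square$

### A.2 Proof of Theorem 2

By Eq. (5), for $q$-almost every $\theta$, the loss $\ell_\theta$ is integrable under $r_\theta$, and hence under $p_\theta$ and $\bar p$. For such $\theta$,

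$$\int(\bar p-p_\theta)\ell_\theta=H[\bar p]-H[p_\theta]+\mathrm{KL}(\bar p|p_\theta).$$

Since $\int(\bar p-p_\theta)=0$, we may subtract any constant from $\ell_\theta$. Put $L:=\mathbb E_q\mathrm{KL}(\bar p|p_\theta)\ge0$. Averaging over $q$ and applying Cauchy–Schwarz jointly in $(\theta,y)$ gives

$$\begin{aligned}\mathrm{BER}^{\log}+L&=\mathbb E_q\int(\bar p-p_\theta)\big(\ell_\theta-\mathbb E_{r_\theta}\ell_\theta\big)\\&\le\sqrt{\mathbb E_q\int\frac{(\bar p-p_\theta)^2}{r_\theta}}\;\sqrt{\mathbb E_q\mathrm{Var}_{r_\theta}[\ell_\theta]}\;\le\;2\sigma\sqrt\Delta.\end{aligned}\tag{8}$$

Dropping $L$ and applying Lemma 1 proves Eq. (6). Eq. (7) follows from $1-e^{-D}\le D$ and Eq. (1). $\square$

## B Proofs of the remaining statements

### B.1 Proof of Theorem 1

Eq. (2) with $U=Y\sim\nu$ gives $\mathrm{ER}^{(2)}=\mathbb E_q|m_\theta-m_{\theta^*}|^2$ and $\mathrm{PER}^{(2)}=|\bar m-m_{\theta^*}|^2$. The claimed equality is then Eq. (2) with $U=m_\theta$ and $a=m_{\theta^*}$. The inequality holds because the risk of $\theta^*$ is nonnegative. $\square$

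### B.2 Proof of Corollary 1

Here $D=\mathrm{ER}^{\log}$, and Jensen's inequality gives $\mathrm{PER}^{\log}\le D$. Lemma 1 with $\bar p$ in place of $\nu$ gives $\Delta\le L$. Thus Eq. (8) yields

$$\mathrm{BER}^{\log}+\Delta\le2\sigma\sqrt\Delta.\tag{9}$$

To replace $\Delta$ by $D$, we bound each of them. First, $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$ for $a,b>0$, because the average of the convex function $1/u$ between $a$ and $b$ is at least its value at the midpoint. Therefore

$$4\Delta\le\mathbb E_q\int(p_\theta-\bar p)\log\frac{p_\theta}{\bar p}=\mathrm{BER}^{\log}+L.\tag{10}$$

Together with Eq. (8), this gives $\sqrt\Delta\le\sigma/2$.

Second, Assumption 1 makes $\ell_{\theta^*}$ finite $p_\theta$-almost surely, so $p_\theta\ll\nu$. Put $\xi_\theta:=\ell_\theta-\mathbb E_\nu\ell_\theta$. Since $\mathbb E_\nu[p_\theta/\nu]=1$, Cauchy–Schwarz and sub-Gaussianity under $\nu=p_{\theta^*}$ give

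$$e^{\mathrm{KL}(\nu|p_\theta)}=\mathbb E_\nu e^{\xi_{\theta^*}-\xi_\theta}\le\sqrt{\mathbb E_\nu e^{2\xi_{\theta^*}}\;\mathbb E_\nu e^{-2\xi_\theta}}\le e^{2\sigma^2}.$$

Hence $D\le2\sigma^2$, and $\sqrt D+\sqrt\Delta\le(\sqrt2+\frac12)\sigma<2\sigma$. As $\Delta\le D$ by Lemma 1, we obtain $D-\Delta\le2\sigma(\sqrt D-\sqrt\Delta)$. Adding this to Eq. (9) completes the proof. $\square$

### B.3 Proof of Proposition 1

Assume $D<\infty$ and fix $t>0$. Put $g_\theta:=p_\theta(\bar p/p_\theta)^t$ where $p_\theta>0$, and $g_\theta:=0$ elsewhere. By assumption, $c_\theta:=\int g_\theta$ satisfies $\log c_\theta\le-t\,\mathrm{KL}(p_\theta|\bar p)+t^2\sigma^2$. As in Appendix A.1,

$$\log\frac{p_\theta}{c_\theta\nu}=\log\frac{g_\theta}{c_\theta\nu}+t\log\frac{p_\theta}{\bar p}\le\Big(\frac{g_\theta}{c_\theta\nu}-1\Big)+t\Big(\frac{p_\theta}{\bar p}-1\Big).$$

The right-hand side has mean at most $0$ under $q\otimes\nu$. Hence $-D\le\mathbb E_q\log c_\theta\le-t\,\mathrm{BER}^{\log}+t^2\sigma^2$. Taking the infimum of $D/t+t\sigma^2$ over $t>0$ proves Eq. (7). $\square$

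### B.4 The bound with constant $2\sqrt2$

Suppose only that every $\ell_\theta$ is $\sigma^2$ sub-Gaussian under every $p_{\theta'}$, and that $D<\infty$. For this side remark we use the transportation lemma (Boucheron et al., 2013): if $f$ is $\sigma^2$ sub-Gaussian under $P$ and $\mathrm{KL}(\nu|P)<\infty$, then $|\mathbb E_\nu f-\mathbb E_Pf|\le\sqrt{2\sigma^2\mathrm{KL}(\nu|P)}$.

Let $\theta,\theta'\sim q$ be independent. By convexity of KL divergence,

$$\mathrm{BER}^{\log}\le\mathbb E\,\mathrm{KL}(p_{\theta'}|p_\theta)=\mathbb E\big[(\mathbb E_{p_{\theta'}}\ell_\theta-\mathbb E_\nu\ell_\theta)+(\mathbb E_\nu\ell_\theta-\mathbb E_{p_\theta}\ell_\theta)\big].$$

Applying the lemma to each difference and using concavity of the square root gives $\mathrm{BER}^{\log}\le2\sqrt{2\sigma^2D}$. $\square$
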